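\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\medskip}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Running-Mean Proof of the Convergence Rate of the Accelerated Proximal ADMM for Optimal Decentralized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To solve a conic relaxation of the optimal decentralized control problem, Yang, Zhao, Li, and Sun accelerated a proximal alternating direction method of multipliers (PADMM) by the Halpern iteration. They deduced its convergence and its $2/(k+1)$ residual bound from theorems of Wittmann and Lieder. We give a short proof that uses neither theorem and needs no potential function. The iterates are written as the running means of an auxiliary sequence. Their images under the PADMM operator are then the running means of the same sequence shifted by one place. By the textbook formula for a sum of squares in terms of running means, the shift cannot increase the sum of squared distances to a solution. Hence the auxiliary sequence stays in a ball, and the residual bound is the diameter of that ball divided by $k+1$. One further summation gives the convergence of the iterates.
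\end{abstract}

\section{Introduction}\label{sec1}

In a large interconnected system, each local controller typically measures only its own subsystem. Choosing a feedback gain under this restriction is the optimal decentralized control (ODC) problem. For uncertain linear systems, Ma et al.\ \cite{Ma} bounded the $\mathcal{H}_2$ cost by means of a conic programming (CP) problem. Yang, Zhao, Li, and Sun \cite{Yang} solved the dual of this problem by an accelerated PADMM. Their main theoretical result \cite[Theorems 3.5 and 3.6]{Yang} says that the iterates converge to the projection of the initial point onto the solution set, and that the fixed-point residual decays like $2/(k+1)$.

The acceleration is the iteration of Halpern \cite{Halpern}, which for a non-expansive operator $F$ and the stepsizes used in \cite{Yang} reads
\begin{equation}\label{hal}
u^{k+1}=\frac{1}{k+2}\,u^0+\frac{k+1}{k+2}\,F(u^k),\qquad k\ge0.
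\end{equation}
Wittmann \cite{Wittmann} proved its convergence in Hilbert spaces, and Xu \cite{Xu} gave the form of the argument that is now standard. Sabach and Shtern \cite{Sabach} obtained an $\mathcal{O}(1/k)$ residual bound with other stepsizes and a larger constant; see \cite{Chen} for a recent short proof of a bound of that kind. The sharp bound for \eqref{hal} is due to Lieder \cite{Lieder} and, for an equivalent proximal point method, to Kim \cite{Kim}. The analysis in \cite{Yang} shows that the PADMM operator is non-expansive after a change of variables, and then quotes \cite{Wittmann} and \cite{Lieder}. The extension to semidefinite proximal terms by Sun et al.\ \cite{Sun} quotes the same two results.

The main difficulty is therefore the sharp bound. Lieder and Kim verified weighted sums of inequalities obtained from semidefinite programs. The shortest proofs that we know replace this verification by a potential function, as in Diakonikolas \cite{Diak} and Ryu and Yin \cite[Chapter 12]{RyuYin}, or by an equivalent induction, as in He et al.\ \cite{HeXu} and He and Dong \cite{HeDong}. Recent computer-aided searches for simple proofs also lead to potential functions \cite{Berg,YoonSuh}. In these arguments one must first be given the right quadratic expression, and then check that its mixed terms cancel along the iteration.

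For an affine $F$, nothing of the sort is needed. As is well known, $u^k$ is then the mean of the orbit $u^0,F(u^0),\ldots,F^k(u^0)$, so the residual is the difference of two orbit points divided by $k+1$. In this paper, we show that this argument also works for a nonlinear $F$, once the orbit is replaced by the sequence whose running means are the $u^k$.

\subsection{Main Contribution}
The theorems proved here are known. What we offer is their proof, which has the following features.
\begin{itemize}
\item[i)] The sharp residual bound is obtained by applying one classical identity to two lists of points and comparing the results term by term. The identity involves neither the operator nor the algorithm. To our knowledge, this argument is new.
\item[ii)] The proof is self-contained. It uses only basic facts about subdifferentials and projections, and it avoids maximal monotonicity, resolvents, and the Cholesky change of variables of \cite{Yang}. It covers every two-block convex problem with positive definite proximal terms and every relaxation parameter in $(0,2]$.
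\item[iii)] We make the limit precise. It is the projection of $u^0$ in the norm $\|\cdot\|_{\cS}$ in which the residual is measured, in agreement with \cite[Theorem 2.7]{Sun}. The projector in \cite[Theorem 3.5]{Yang} has to be read in this sense, since an ODC instance in Appendix \ref{appa} shows that the Euclidean reading is false.
\end{itemize}
Section \ref{sec2} recalls the problem and the algorithm. Section \ref{sec3} proves the two theorems and compares the proof with earlier ones, and Section \ref{sec4} concludes.

\vspace{4pt}
\noindent\textbf{Notation.}
\begin{itemize}
\item All spaces are finite-dimensional and Euclidean. For a self-adjoint operator $\cS\succ0$, we write $\langle u,v\rangle_{\cS}:=\langle u,\cS v\rangle$ and $\|u\|_{\cS}^2:=\langle u,u\rangle_{\cS}$.
\item For a nonempty closed convex set $\Omega$, the point of $\Omega$ nearest to $u$ in $\|\cdot\|_{\cS}$ is $p=\Pi^{\cS}_{\Omega}(u)$. It satisfies $\langle u-p,q-p\rangle_{\cS}\le0$ for all $q\in\Omega$.
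\item $\delta_\Gamma$ is the indicator function of $\Gamma$, and $\mathrm{Fix}(F)$ is the set of fixed points of $F$. The map $\mathbf{svec}$ lists the lower triangle of a symmetric matrix, with off-diagonal entries multiplied by $\sqrt2$.
\end{itemize}

\section{The CP model and the accelerated PADMM}\label{sec2}

This section first places the CP model in a general two-block form and then states the algorithm.

\subsection{Problem statement}
Let $(A^i,B_2^i)$, $i=1,\ldots,M$, be the vertices of the uncertain system, let $B_1$ be the disturbance matrix, and let $C,D$ be the output matrices. The model of \cite{Ma,Yang} minimizes $\langle C^\top C,W_1\rangle+\langle D^\top D,W_3\rangle$ subject to
\begin{equation}\label{sdp}
W=\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix}\succeq0,\qquad
S_i=B_2^iW_2^\top+W_2(B_2^i)^\top-A^iW_1-W_1(A^i)^\top-B_1B_1^\top\succeq0
\end{equation}
for all $i$, with $W_1$ and $W_2$ block diagonal. Stacking $\mathbf{svec}(W)$ and the $\mathbf{svec}(S_i)$ into a vector $w$ turns it into $\min\{\langle\tilde r,w\rangle\mid\tA w+\tilde b=0,\ w\in\Gamma\}$, where $\Gamma$ is a product of vectorized semidefinite cones. Its dual \cite[(12)]{Yang} has the form
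\begin{equation}\label{prob}
\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\qquad\cE x+\cG y=c,
\end{equation}
with $f=\delta_\Gamma$, $g=\langle\tilde b,\cdot\rangle$, $\cE=\mathcal{I}$, $\cG=\tA^*$, and $c=\tilde r$.

From now on, $f$ and $g$ are arbitrary proper closed convex functions and $\cE$ and $\cG$ are arbitrary linear operators. Let $\cU$ be the space of triples $u=(x,y,w)$, where $w$ is the multiplier. The Karush-Kuhn-Tucker (KKT) operator of \eqref{prob} and the solution set are
\[
\cT(u):=\begin{pmatrix}\partial f(x)+\cE^*w\\ \partial g(y)+\cG^*w\\ c-\cE x-\cG y\end{pmatrix},\qquad\Omega:=\cT^{-1}(0).
\]
The operator $\cT$ is monotone, because subdifferentials are monotone and the linear part of $\cT$ is skew-adjoint.

\subsection{The accelerated PADMM}
Fix $\sigma>0$, $\rho\in(0,2]$, and self-adjoint operators $\cS_1\succ0$ and $\cS_2\succ0$. Both choices of proximal terms in \cite[(17)]{Yang} are of this kind. Put
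\[
\cL_\sigma(x,y;w):=f(x)+g(y)+\langle w,\cE x+\cG y-c\rangle+\frac{\sigma}{2}\|\cE x+\cG y-c\|^2.
\]
One PADMM step sends $u=(x,y,w)$ to $\bar u=(\bar x,\bar y,\bar w)$, where
\begin{equation}\label{step}
\left\{\begin{aligned}
\bar x&=\argmin_{x'}\ \cL_\sigma(x',y;w)+\tfrac12\|x'-x\|_{\cS_1}^2,\\
\bar w&=w+\sigma(\cE\bar x+\cG y-c),\\
\bar y&=\argmin_{y'}\ \cL_\sigma(\bar x,y';\bar w)+\tfrac12\|y'-y\|_{\cS_2}^2.
\end{aligned}\right.
\end{equation}
Each subproblem is strongly convex and so has exactly one solution. With
\[
F(u):=(1-\rho)u+\rho\bar u,
\]
Algorithm 4 of \cite{Yang} is the following scheme.

\begin{algorithm}[H]
\caption{The accelerated PADMM}\label{alg}
\begin{algorithmic}
\STATE Take any $u^0\in\cU$. For $k=0,1,\ldots$, compute $\bar u^k$ from $u^k$ by \eqref{step}, and then $u^{k+1}$ by \eqref{hal}.
\end{algorithmic}
\end{algorithm}

The metric of the analysis is given by
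\begin{equation}\label{metric}
\cS:=\begin{pmatrix}\cS_1&0&0\\0&\cS_2+\sigma\cG^*\cG&\cG^*\\0&\cG&\sigma^{-1}\mathcal{I}\end{pmatrix},\qquad
\|u\|_{\cS}^2=\|x\|_{\cS_1}^2+\|y\|_{\cS_2}^2+\sigma^{-1}\|w+\sigma\cG y\|^2.
\end{equation}
The second formula shows that $\cS\succ0$.

\section{Convergence analysis of the accelerated PADMM}\label{sec3}

In this section, we first check that $F$ is non-expansive. We then write the iterates as running means, and finally read off the rate and the limit.

\subsection{The non-expansive operator of the PADMM}
The material of this subsection is standard \cite{EB,BC,Yang}, and we prove it for completeness. The optimality conditions of \eqref{step}, written out in Appendix \ref{appb}, say that
\begin{equation}\label{incl}
\cS(u-\bar u)\in\cT(\bar u),\qquad\forall\,u\in\cU.
\end{equation}

\begin{prop}\label{prop:ne}
For all $u,v\in\cU$, we have $\|F(u)-F(v)\|_{\cS}\le\|u-v\|_{\cS}$. Moreover, $\mathrm{Fix}(F)=\Omega$, and this set is closed and convex.
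\end{prop}

\begin{proof}
Let $a:=\bar u-\bar v$ and $b:=(u-\bar u)-(v-\bar v)$. By \eqref{incl} and monotonicity, $\langle a,b\rangle_{\cS}\ge0$. Since $u-v=a+b$ and $F(u)-F(v)=a+(1-\rho)b$,
\[
\|u-v\|_{\cS}^2-\|F(u)-F(v)\|_{\cS}^2=2\rho\langle a,b\rangle_{\cS}+\rho(2-\rho)\|b\|_{\cS}^2\ge0.
\]
If $F(u)=u$, then $\bar u=u$ and \eqref{incl} gives $0\in\cT(u)$. If $0\in\cT(u)$, then \eqref{incl} and monotonicity give $\langle\bar u-u,u-\bar u\rangle_{\cS}\ge0$, so $\bar u=u$. Finally, $q$ is a fixed point if and only if $\|F(u)-q\|_{\cS}\le\|u-q\|_{\cS}$ for all $u$; for sufficiency, take $u=q$. After squaring, each of these conditions is an affine inequality in $q$.
\end{proof}

\subsection{The iterates as running means}
We need one identity. It is the decomposition of a sum of squares that goes with Helmert's transformation in statistics, and it is the basis of Welford's formula for updating a variance \cite{Welford}.

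\begin{lemma}\label{lem:sq}
Let $a^0,\ldots,a^k,q\in\cU$, and let $m^j:=(a^0+\cdots+a^j)/(j+1)$ be the running means. Then
\[
\sum_{j=0}^k\|a^j-q\|_{\cS}^2=(k+1)\|m^k-q\|_{\cS}^2+\sum_{j=1}^kj(j+1)\|m^j-m^{j-1}\|_{\cS}^2.
\]
\end{lemma}

\begin{proof}
Translate so that $q=0$. For $j\ge1$ we have $a^j=(j+1)m^j-jm^{j-1}$, and hence
\[
\|a^j\|_{\cS}^2=(j+1)\|m^j\|_{\cS}^2-j\|m^{j-1}\|_{\cS}^2+j(j+1)\|m^j-m^{j-1}\|_{\cS}^2.
\]
Add these equations to $\|a^0\|_{\cS}^2=\|m^0\|_{\cS}^2$.
\end{proof}

Now let $\{u^k\}$ be generated by Algorithm \ref{alg}, and define $z^0,z^1,\ldots$ successively by $z^0+\cdots+z^j=(j+1)u^j$. Then $z^0=u^0$, and \eqref{hal} says that $(j+1)F(u^j)=(j+2)u^{j+1}-u^0$. Therefore
\begin{equation}\label{means}
u^j=\frac{z^0+\cdots+z^j}{j+1},\qquad F(u^j)=\frac{z^1+\cdots+z^{j+1}}{j+1},\qquad\forall\,j\ge0.
\end{equation}
In words, applying $F$ shifts the list by one place. We will not use the recursion \eqref{hal} again.

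\begin{prop}\label{prop:ball}
For every $u^*\in\Omega$, all the points $z^k$ lie in the ball $\{z\mid\|z-u^*\|_{\cS}\le\|u^0-u^*\|_{\cS}\}$.
\end{prop}

\begin{proof}
This is clear for $z^0$. For $k\ge0$, apply Lemma \ref{lem:sq} with $q=u^*=F(u^*)$ to the two lists in \eqref{means}. Since $F$ is non-expansive,
\begin{align*}
\sum_{j=1}^{k+1}\|z^j-u^*\|_{\cS}^2
&=(k+1)\|F(u^k)-F(u^*)\|_{\cS}^2+\sum_{j=1}^kj(j+1)\|F(u^j)-F(u^{j-1})\|_{\cS}^2\\
&\le(k+1)\|u^k-u^*\|_{\cS}^2+\sum_{j=1}^kj(j+1)\|u^j-u^{j-1}\|_{\cS}^2
\;=\;\sum_{j=0}^{k}\|z^j-u^*\|_{\cS}^2.
\end{align*}
Removing the common terms leaves $\|z^{k+1}-u^*\|_{\cS}^2\le\|z^0-u^*\|_{\cS}^2$.
\end{proof}

\begin{remark}
If $F$ is affine, then $z^k=F^k(u^0)$, and Proposition \ref{prop:ball} is obvious. In general the $z^k$ are not an orbit, and their distances to $u^*$ need not decrease. For the map $F(u)=\max\{u-1,0\}$ on $\mathbb{R}$, with $u^*=0$ and $u^0=2$, the sequence begins $2,1,0,-1$. This is why we compare sums rather than single terms.
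\end{remark}

\subsection{The convergence rate and the limit}
We can now prove Theorems 3.6 and 3.5 of \cite{Yang}, in that order.

\begin{thm}\label{thm:rate}
Suppose that $\Omega\ne\emptyset$. For every $k\ge0$ and $u^*\in\Omega$, the iterates of Algorithm \ref{alg} satisfy
\[
\|u^k-F(u^k)\|_{\cS}\le\frac{2\|u^0-u^*\|_{\cS}}{k+1}.
\]
Consequently, the Euclidean KKT residual satisfies
\[
\mathrm{dist}\big(0,\cT(\bar u^k)\big)\le\frac{2\|\cS\|^{1/2}\,\|u^0-u^*\|_{\cS}}{\rho\,(k+1)}.
\]
\end{thm}

\begin{proof}
By \eqref{means}, $u^k-F(u^k)=(z^0-z^{k+1})/(k+1)$. By Proposition \ref{prop:ball}, $z^0$ and $z^{k+1}$ lie in a ball of diameter $2\|u^0-u^*\|_{\cS}$. This is the first bound. The second follows from \eqref{incl}, because $u^k-\bar u^k=(u^k-F(u^k))/\rho$ and $\|\cS v\|\le\|\cS\|^{1/2}\|v\|_{\cS}$ for all $v$.
\end{proof}

\begin{thm}\label{thm:lim}
Suppose that $\Omega\ne\emptyset$. Then the iterates of Algorithm \ref{alg} converge to $p:=\Pi^{\cS}_{\Omega}(u^0)$.
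\end{thm}

\begin{proof}
Let $\varepsilon_j:=\max\{0,\langle u^0-p,u^j-p\rangle_{\cS}\}$. The $u^j$ are means of points of a ball, so they are bounded. By Theorem \ref{thm:rate} and the continuity of $F$, every cluster point $q$ lies in $\Omega$, and so $\langle u^0-p,q-p\rangle_{\cS}\le0$. Hence $\varepsilon_j\to0$.

Put $s^j:=(j+1)(u^j-p)$. By \eqref{means}, $s^j-s^0=j\,(F(u^{j-1})-F(p))$ for $j\ge1$, so $\|s^j-s^0\|_{\cS}\le\|s^{j-1}\|_{\cS}$. Squaring gives
\[
\|s^j\|_{\cS}^2-\|s^{j-1}\|_{\cS}^2\le2\langle s^0,s^j\rangle_{\cS}\le2(j+1)\varepsilon_j.
\]
Sum over $j=1,\ldots,k$, use $\|s^0\|_{\cS}^2=\varepsilon_0$, and divide by $(k+1)^2$. We obtain
\[
\|u^k-p\|_{\cS}^2\le2\,\frac{\varepsilon_0+\cdots+\varepsilon_k}{k+1}\longrightarrow0.
\]
\end{proof}

\begin{remark}
The closest earlier proof of Theorem \ref{thm:rate} is the potential-function proof \cite{Diak,RyuYin,HeXu}. With $d^k:=u^k-F(u^k)$, it introduces, up to scaling,
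\[
V_k:=k(k+1)\|d^k\|_{\cS}^2+2(k+1)\langle d^k,u^k-u^0\rangle_{\cS}.
\]
One rewrites non-expansiveness as cocoercivity of $\mathcal{I}-F$, substitutes two different expressions for $u^{k+1}-u^k$, and cancels the mixed terms to get $V_{k+1}\le V_k$. A second computation brings in $u^*$ and completes a square. Proposition \ref{prop:ball} is equivalent to the inequality reached at the end of that computation; see \cite[(3.32)]{HeXu}.

We use non-expansiveness at the same pairs of points, with Lieder's weights $j(j+1)$. This is to be expected, since these multipliers are unique within the usual proof template \cite[Section 2.4]{YoonGrimmer}. The simplification is that $V_k$ and both computations disappear. The weights no longer have to be found, as they are the coefficients in Lemma \ref{lem:sq}, and the one-line expansion in that lemma is the only algebra left. The proof of Theorem \ref{thm:lim} follows the classical argument of \cite{Wittmann,Xu}, except that the scaling by $j+1$ replaces the usual lemma on recursive inequalities by an arithmetic mean.
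\end{remark}

\section{Conclusions and future work}\label{sec4}

The accelerated PADMM and its image under $F$ are the running means of one sequence and of its shift. This observation and a classical sum-of-squares identity give the sharp residual bound, and one more summation identifies the limit. The proof of the bound uses only that $F$ is non-expansive for some inner product, so it also proves Lieder's theorem in any Hilbert space. Yoon and Grimmer \cite{YoonGrimmer} index the extremal optimal fixed-point methods by trees, with the Halpern iteration corresponding to a path. It would be interesting to know whether the other trees correspond to other decompositions of a sum of squares.

\appendix

\section{The metric of the limiting projection}\label{appa}

The notation section of \cite{Yang} defines $\Pi$ as the Euclidean projector, whereas Wittmann's theorem applies in the norm $\|\cdot\|_{\cS}$. The following instance of \eqref{sdp} shows that the two projections can differ.

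Take one state, one input, and one vertex, with $A^1=0$, $B_2^1=1$, $B_1=0$, $C=(1,0)^\top$, and $D=(0,1)^\top$. There are no block-diagonal constraints, and the only equation is $S_1-2W_2=0$. Thus $\Gamma=\{\mathbf{svec}(W)\mid W\succeq0\}\times\mathbb{R}_+\subset\mathbb{R}^4$, and
\[
\tilde b=0,\qquad\tilde r=(1,0,1,0),\qquad\tA^*y=yh\quad\text{with}\quad h=(0,-\sqrt2,0,1).
\]
Since $\Gamma$ is self-dual, the KKT conditions are
\[
x=\tilde r-yh\in\Gamma,\qquad w\in\Gamma,\qquad\langle x,w\rangle=0,\qquad\langle h,w\rangle=0.
\]
They imply that $\mathrm{Tr}(W)=\langle\tilde r,w\rangle=0$, so $W=0$ and then $w=0$. Moreover, $\tilde r+th\in\Gamma$ exactly when $0\le t\le1$. Hence
\[
\Omega=\{q(t):=(\tilde r+th,\,-t,\,0)\mid0\le t\le1\}.
\]
Choose $\sigma=1$, $\cS_1=\mathcal{I}$, $\cS_2=1$, which is Case 1 of \cite{Yang} with $\mu_0=\mu_1=1$, and start from $u^0=(\tilde r,0,-h)$. Since $\|h\|^2=3$, formula \eqref{metric} gives
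\[
\|q(t)-u^0\|^2=4t^2+3,\qquad\|q(t)-u^0\|_{\cS}^2=4t^2+3(1-t)^2.
\]
The Euclidean projection of $u^0$ onto $\Omega$ is therefore $q(0)$, while Theorem \ref{thm:lim} shows that $u^k\to q(3/7)$.

\section{The optimality conditions of the PADMM step}\label{appb}

We verify \eqref{incl}, which is the direction of \cite[Proposition B.1]{Yang} that we need. Let $e:=\cE\bar x+\cG\bar y-c$. The two minimizations and the multiplier update in \eqref{step} give
\begin{align*}
\cS_1(x-\bar x)&\in\partial f(\bar x)+\cE^*\bar w,\\
\cS_2(y-\bar y)-\sigma\cG^*e&\in\partial g(\bar y)+\cG^*\bar w,\\
\cG(y-\bar y)+\sigma^{-1}(w-\bar w)&=-e.
\end{align*}
The right-hand sides are the three rows of $\cT(\bar u)$. Substituting the third line for $-e$ in the second shows that the left-hand sides are the three rows of $\cS(u-\bar u)$.

\end{document}
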